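\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[Range of the chi-squared approximation]{The range of the chi-squared approximation in adaptive tests for diffusion parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kawai and Uchida showed that three test statistics for the diffusion parameter of an ergodic diffusion, observed $n$ times with step $h_n$, are asymptotically chi-squared when $nh_n\to\infty$ and $nh_n^2\to0$. We determine how far into the tail the relative error of this approximation tends to zero. We assume a smooth identifiable model with non-singular information, a bounded elliptic diffusion coefficient with bounded derivatives, a Lipschitz and linearly mean reverting drift, and that $nh_n$ is at least a power of $n$. For the likelihood ratio type statistic we find the exact tail asymptotics up to critical values of order $1/(nh_n^2)$. Unless an explicit bias vector vanishes, the chi-squared approximation holds on $[0,y_n]$ if and only if $y_nnh_n^2\to0$. This range can be much longer than the observation time $nh_n$. For the Wald and Rao type statistics the approximation holds if in addition $y_n\le c_0nh_n$, and an example shows that this restriction cannot be removed. Another example, with an unbounded diffusion coefficient, shows that under the original assumptions alone the approximation can fail at order $(\log n)^2$.
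\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Let $X$ be the $d$-dimensional solution of
\[
dX_t=b(X_t,\beta)dt+a(X_t,\alpha)dW_t,\qquad X_0=x_0,
\]
where $W$ is a standard Wiener process and $\alpha$ ranges over a compact convex set $\Theta\subset\R^p$. The true value is $(\alpha_0,\beta_0)$ with $\alpha_0\in\mathrm{Int}(\Theta)$. We observe $X$ at the times $t_i=ih_n$, $0\le i\le n$, where $nh_n\to\infty$ and $nh_n^2\to0$.

Quasi likelihood estimation in this model was developed by Kessler \cite{Kessler}, Yoshida \cite{Yoshida} and Uchida and Yoshida \cite{UY}, among others. Joint tests for $(\alpha,\beta)$ were studied by Kitagawa and Uchida \cite{KiU} and De Gregorio and Iacus \cite{DI}. Kawai and Uchida \cite{KU} test the two parameters one after the other. Their first step is
\begin{equation}\label{test}
\begin{cases}
H_0:\ \alpha_1=\cdots=\alpha_r=0,\qquad(1\le r\le p)\\
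H_1:\ \text{not } H_0,
\end{cases}
\end{equation}
and it uses a quasi likelihood that ignores the drift. They prove that the likelihood ratio, Wald and Rao type statistics $\Lambda_n$, $W_n$ and $R_n$ converge in distribution to $\chi^2_r$ under $H_0$, and that they have a common limit under local alternatives.

Convergence in distribution justifies a fixed significance level. Small $p$-values, and the small levels used in multiple testing, require more:
\begin{equation}\label{cramer}
\sup_{0\le y\le y_n}\left|\frac{P(\Lambda_n>y)}{P(\chi^2_r>y)}-1\right|\to0
\end{equation}
with $y_n\to\infty$. For independent observations from an exponential family, tail asymptotics of likelihood ratio statistics go back to Woodroofe \cite{Woodroofe}. Chan and Lai \cite{CL} give saddlepoint approximations for Markov random walks with a fixed transition law. Cram\'er type theorems for martingales, including self-normalized ones, are due to Grama and Haeusler \cite{GH}, Fan, Grama, Liu and Shao \cite{FGLS} and Fan and Shao \cite{FS}. Their ranges depend on the concentration of the quadratic characteristic, which here is governed by $nh_n$ and not by $n$. For high frequency data there are polynomial tail bounds \cite{Yoshida,UY}, logarithmic asymptotics for realized volatility \cite{DGS}, and non-asymptotic error bounds for tests on the determinant of the diffusion matrix \cite{MRS}. We know of no result of the form \eqref{cramer} for the statistics of \cite{KU}.

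In this paper we find the range of \eqref{cramer}, for all $d$, $p$ and $r$. We add to the assumptions of \cite{KU} that $a$ and its derivatives are bounded, that the drift is linearly mean reverting, and that $nh_n$ is at least a power of $n$. The results are as follows.
\begin{enumerate}
\item[(i)] The ratio in \eqref{cramer} has an explicit asymptotic form for $y=O(1/(nh_n^2))$. Unless the tested coordinates of the estimator have no bias of order $h_n$, \eqref{cramer} holds if and only if $y_nnh_n^2\to0$.
\item[(ii)] For $W_n$ and $R_n$, \eqref{cramer} holds if $y_nnh_n^2\to0$ and $y_n\le c_0nh_n$, where $c_0>0$ depends on the model. There is a model in which both statistics exceed $\sqrt n/9$ with null probability at least $e^{-Cnh_n}$, so the second restriction is needed.
\item[(iii)] There is a model that satisfies all the assumptions of \cite{KU}, but has unbounded $a$, in which \eqref{cramer} fails for $y_n=C(\log n)^2$.
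\end{enumerate}
When $nh_n^{3/2}\to0$, the range in (i) is much longer than $nh_n$. The likelihood ratio type test then has asymptotically correct size at levels which can be far below the probability that the path never explores the state space. By (ii), the other two tests do not share this property. The tests for $\beta$ in the second step of \cite{KU} are not treated here.

The proof of (i) starts from the method of mixtures of Lai and Siegmund \cite{LS}. This method calls for a local limit theorem, which is hard to obtain beyond $y=nh_n$ because the fluctuations of the observed information then dominate those of the score. We avoid it by constructing all the tilted processes from one noise and changing variables from the tilting parameter to the statistic. Moving the parameter with the noise held fixed is an idea familiar from Fraser and Reid \cite{FR}. The tilt is realized by a F\"ollmer drift \cite{Follmer}, and the processes are held together by a feedback control, as in the asymptotic couplings of Hairer, Mattingly and Scheutzow \cite{HMS}.

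Section \ref{sec2} fixes the notation and the assumptions, and Section \ref{sec3} contains the theorems. Section \ref{sec4} treats the Ornstein--Uhlenbeck model and defines the two counterexamples. All three theorems are proved in Section \ref{sec5}.

\section{Notation and assumptions}\label{sec2}
For matrices we write $A^{\otimes2}=AA^\top$, $\|A\|^2=\mathrm{tr}(A^{\otimes 2})$ and $B[A]=\mathrm{tr}(BA^\top)$, and $E$ is the identity matrix. The $L^k$ norm of a random variable is $\|\cdot\|_k$. A vector $u\in\R^p$ is split as $(u^{(1)},u^{(2)})\in\R^r\times\R^{p-r}$. We put
\[
h=h_n,\quad T=nh,\quad X_i=X_{t_i},\quad Z_i=\frac{X_i-X_{i-1}}{\sqrt h},\quad
S=a^{\otimes2},\quad S_0=S(\cdot,\alpha_0),\quad b=b(\cdot,\beta_0).
\]
The generator of $X$ is $\mathcal Lf=b^\top\partial_xf+\frac12S_0[\partial_x^2f]$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

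Our conditions are the following.
\begin{enumerate}
\item[\bf A1] $b$ is Lipschitz and of class $C^4$ with derivatives of polynomial growth, and $x^\top b(x)\le-c|x|^2+C$.
\item[\bf A2] $\partial_x^j\partial_\alpha^ka$ is continuous and bounded for $0\le j\le4$ and $0\le k\le3$, and $\inf_{x,\alpha}\det S(x,\alpha)>0$.
\end{enumerate}
Under {\bf A1} and {\bf A2}, $X$ has a unique invariant law $\mu$, and $\sup_t\E|X_t|^k<\infty$ for all $k$. By Theorem 6.1 of Meyn and Tweedie \cite{MT}, every measurable $f$ of polynomial growth satisfies
\begin{equation}\label{ergodic}
\big|\E[f(X_t)\,|\,X_0=x]-\mu(f)\big|\le Ce^{-ct}(1+|x|)^C.
\end{equation}
Let $I$ be the matrix with entries $I_{jk}=\frac12\int\mathrm{tr}\big(S^{-1}(\partial_{\alpha_j}S)S^{-1}(\partial_{\alpha_k}S)\big)(x,\alpha_0)\,\mu(dx)$.
\begin{enumerate}
\item[\bf A3] $S(\cdot,\alpha)\equiv S_0$ only for $\alpha=\alpha_0$, and $I$ is non-singular.
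\item[\bf A4] $nh_n^2\to0$, and $nh_n\ge n^{\varepsilon_0}$ for some $\varepsilon_0>0$ and all large $n$.
\end{enumerate}
The two models simulated in \cite{KU} satisfy {\bf A1}--{\bf A3} on parameter sets where the diffusion coefficient is bounded away from zero. The step $h_n=n^{-2/3}$ used there satisfies {\bf A4}.

The It\^o--Taylor formula (see \cite{Kessler}) gives
\begin{equation}\label{second}
\E[Z_i^{\otimes2}\,|\,X_{i-1}=x]=S_0(x)+h\Gamma(x)+O\big(h^2(1+|x|)^C\big),
\end{equation}
where $\Gamma=b^{\otimes2}+\frac12\{(\partial_xb)S_0+S_0(\partial_xb)^\top+\mathcal LS_0\}$ and $\partial_xb$ is the Jacobian matrix. Let $J$ be the lower triangular matrix with positive diagonal such that $JJ^\top=I^{-1}$. Define $m\in\R^p$ and $\lambda\in\R^r$ by
\[
m_j=-\frac12\int\partial_{\alpha_j}S^{-1}(x,\alpha_0)[\Gamma(x)]\,\mu(dx),\qquad\lambda=(J^\top m)^{(1)}.
\]
The vector $hI^{-1}m$ is the leading discretization bias of the estimator of $\alpha$, and $\lambda=0$ exactly when its first $r$ coordinates vanish. Finally, let
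\[
\bar F(y)=P(\chi^2_r>y),\qquad\omega_r(s)=\E e^{s\xi_1},
\]
where $\xi$ is uniform on the unit sphere of $\R^r$. The function $\omega_r$ increases strictly on $[0,\infty)$ from $\omega_r(0)=1$, and $\omega_1=\cosh$.

\section{Main results}\label{sec3}
\subsection{Likelihood ratio type test}
\

The quasi log likelihood of the first step of \cite{KU} is
\[
U_n(\alpha)=-\frac12\sum_{i=1}^n\left\{S^{-1}(X_{i-1},\alpha)[Z_i^{\otimes2}]+\log\det S(X_{i-1},\alpha)\right\}.
\]
Let $\hat\alpha_n$ and $\tilde\alpha_n$ be measurable maximizers of $U_n$ over $\Theta$ and over $\{\alpha\in\Theta:\alpha^{(1)}=0\}$. With $I_n=-n^{-1}\partial_\alpha^2U_n$, the statistics for \eqref{test} are
\begin{gather*}
\Lambda_n=2\{U_n(\hat\alpha_n)-U_n(\tilde\alpha_n)\},\qquad
W_n=n(\hat\alpha_n-\tilde\alpha_n)^\top I_n(\hat\alpha_n)(\hat\alpha_n-\tilde\alpha_n),\\
R_n=n^{-1}\partial_\alpha U_n(\tilde\alpha_n)^\top I_n(\hat\alpha_n)^{-1}\partial_\alpha U_n(\tilde\alpha_n),
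\end{gather*}
where the inverse is replaced by $E$ if it does not exist.

\begin{theorem}\label{thm1}
Assume {\bf A1}--{\bf A4} and $H_0$. If $y_n=O(1/(nh_n^2))$, then
\begin{equation}\label{main}
\sup_{0\le y\le y_n}\left|\frac{P(\Lambda_n>y)}{\omega_r\big(|\lambda|\sqrt{nh_n^2y}\,\big)\bar F(y)}-1\right|\to0.
\end{equation}
In particular, \eqref{cramer} holds whenever $y_nnh_n^2\to0$. If $\lambda\ne0$, it holds for no other sequence $y_n\geq0$.
\end{theorem}

\begin{remark}\label{rem1}
For $r=1$ the proof also gives the two tails separately. Uniformly in $1\le y\le y_n$,
\[
P(\Lambda_n>y,\ \pm\hat\alpha_{n,1}>0)=\left(\tfrac12+o(1)\right)\exp\big(\pm\lambda\sqrt{nh_n^2y}\,\big)\bar F(y).
\]
\end{remark}

\subsection{Wald type and Rao's score type tests}
\

For the other two statistics the observation time enters.

\begin{theorem}\label{thm2}
Assume {\bf A1}--{\bf A4} and $H_0$. There is $c_0>0$, depending on the model, such that \eqref{main} holds with $W_n$ or $R_n$ in place of $\Lambda_n$ whenever
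\[
y_n\le c_0nh_n,\qquad y_n=O(1/(nh_n^2)),\qquad y_n^3/n\to0.
\]
In particular, \eqref{cramer} holds for $W_n$ and $R_n$ if $y_n\le c_0nh_n$ and $y_nnh_n^2\to0$.
\end{theorem}

\subsection{Lower bounds for the null tails}
\

The assumptions of \cite{KU} are Lipschitz coefficients with derivatives of polynomial growth, $\inf\det S>0$, ergodicity, bounded moments of all orders, identifiability and non-singular information. The next theorem shows that the restriction $y_n\le c_0nh_n$ cannot be dropped from Theorem \ref{thm2}, and that those assumptions do not suffice for Theorem \ref{thm1}.

\begin{theorem}\label{thm3}
Assume {\bf A4}.
\begin{enumerate}
\item[(i)] There is a model with $d=p=r=1$ satisfying {\bf A1}--{\bf A3} in which, under $H_0$ and for all large $n$,
\[
P\big(W_n>\sqrt n/9,\ R_n>\sqrt n/9,\ \Lambda_n\le3\big)\ge e^{-Cnh_n}.
\]
\item[(ii)] There is a model with $d=2$ and $p=r=1$ satisfying the assumptions of \cite{KU} in which, under $H_0$ and for all large $n$,
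\[
P(\Lambda_n>n)\ge e^{-C(\log n)^2}.
\]
\end{enumerate}
\end{theorem}

Since $nh_n=o(\sqrt n)$, the ratio in \eqref{cramer} for $W_n$ and $R_n$ tends to infinity at $y=3Cnh_n$ in case (i). In case (ii) the ratio for $\Lambda_n$ does so at $y=3C(\log n)^2$.

\begin{remark}
Let $h_n=n^{-\nu}$ with $1/2<\nu<1$. Consider the supremum of the exponents $s$ such that \eqref{cramer} holds with $y_n=n^s$ in every model satisfying {\bf A1}--{\bf A3}. By the theorems and Section \ref{model1}, it equals
\[
2\nu-1\quad\text{for }\Lambda_n,\qquad\min(2\nu-1,\,1-\nu)\quad\text{for }W_n\text{ and }R_n.
\]
The two values agree for $\nu\le2/3$. As $\nu\to1$, the first tends to $1$ and the second to $0$.
\end{remark}

\section{Examples}\label{sec4}
In Models 1 and 3 the null value is $\alpha=1$, which is \eqref{test} after a translation. In all three models $\beta\in[-1,1]$ and $\beta_0=0$.

\subsection{Model 1}\label{model1}
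\

Take the Ornstein--Uhlenbeck process
\[
dX_t=-(X_t-\beta)dt+\alpha\,dW_t,\qquad\alpha\in[1/2,2].
\]
Here $\Gamma(x)=x^2-1$, $\mu=N(0,1/2)$, $m=-1/2$ and $I=2$, so $\lambda=-1/\sqrt8$. Put $e=n^{-1}\sum Z_i^2-1$. For $|e|\le1/2$,
\[
\Lambda_n=n\{e-\log(1+e)\},\qquad W_n=2n\{1-(1+e)^{-1/2}\}^2,\qquad R_n=ne^2(1+e)/2.
\]
These functions are monotone on each side of $e=0$, and
\[
\Lambda_n=W_n+\tfrac5{12}ne^3+O(ne^4)=R_n-\tfrac56ne^3+O(ne^4).
\]
If $|e|>1/2$, then $\Lambda_n\ge cn$. By Theorem \ref{thm1} this event is negligible in the ranges below. Each statistic crosses the level $y$ at $e\sim\pm\sqrt{2y/n}$, so Remark \ref{rem1} gives
\begin{align*}
P(\Lambda_n>y)/\bar F(y)&\sim\cosh\sqrt{nh_n^2y/8},\\
P(W_n>y)/\bar F(y)&\sim\cosh\Big(\sqrt{nh_n^2y/8}+\tfrac{5\sqrt2}{12}\sqrt{y^3/n}\Big),\\
P(R_n>y)/\bar F(y)&\sim\cosh\Big(\sqrt{nh_n^2y/8}-\tfrac{5\sqrt2}{6}\sqrt{y^3/n}\Big).
\end{align*}
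The first formula holds for $y=O(1/(nh_n^2))$, and the other two hold if also $y=O(n^{1/3})$. Thus, in this model, \eqref{cramer} holds for $W_n$ or $R_n$ if and only if $y_n=o(\min\{n^{1/3},1/(nh_n^2)\})$.

\subsection{Model 2}\label{model2}
\

Let $f(\alpha)=\alpha(\alpha-1)^2$, and let $g(x)=e^{-1/x}$ for $x>0$ and $g(x)=0$ for $x\le0$. The model for Theorem \ref{thm3}(i) is
\[
dX_t=-(X_t-\beta)dt+\exp\Big\{\frac{f(\alpha)+\alpha g(X_t)}2\Big\}dW_t,\qquad X_0=0,\quad\alpha\in[-1,2],
\]
with $H_0:\alpha=0$. Conditions {\bf A1}--{\bf A3} hold, and $I=\frac12\int(1+g)^2d\mu$. While the path stays on the negative half line, it cannot distinguish $\alpha=0$ from $\alpha=1$.

\subsection{Model 3}\label{model3}
\

Let $s(x)^2=(\mathrm e+x^2)/\log(\mathrm e+x^2)$. The model for Theorem \ref{thm3}(ii) is
\[
dX^{(1)}_t=-X^{(1)}_tdt+s(X^{(1)}_t)dW^{(1)}_t,\qquad
dX^{(2)}_t=(X^{(1)}_t-X^{(2)}_t+\beta)dt+\alpha\,dW^{(2)}_t,
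\]
with $X_0=(1,0)$ and $\alpha\in[1/2,2]$. The coefficients are smooth and Lipschitz, and $\det S\ge\mathrm e/4$. Moreover $x^\top b(x,\beta)\le-|x|^2/4+C$ and $\|S(x,\alpha)\|=o(|x|^2)$. Hence every even power of $|x|$ is a Lyapunov function, and $X$ is ergodic with bounded moments of all orders. Both parameters are identifiable and have positive information.

\section{Proofs}\label{sec5}
Throughout, $n$ is large. The law of $X$ depends on $a$ only through $S$, so for Theorems \ref{thm1} and \ref{thm2} we may assume that $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ with $\sigma=S_0^{1/2}$. Let $q(x,z,\alpha)$ be the logarithm of the ratio of the $N(0,S(x,\alpha))$ density to the $N(0,S_0(x))$ density at $z$. Put $N_i=\sigma(X_{i-1})(W_{t_i}-W_{t_{i-1}})/\sqrt h$ and
\begin{gather*}
\ell(\alpha)=\sum_{i=1}^nq(X_{i-1},Z_i,\alpha)=U_n(\alpha)-U_n(\alpha_0),\qquad
\ell^\circ(\alpha)=\sum_{i=1}^nq(X_{i-1},N_i,\alpha),\\
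\Delta(x,\alpha)=\|S(x,\alpha)-S_0(x)\|,\qquad A(\alpha)=\sum_{i=1}^n\Delta(X_{i-1},\alpha)^2.
\end{gather*}
Then $dQ_\alpha=e^{\ell^\circ(\alpha)}dP$ defines a probability measure, and $Q_{\alpha_0}=P$.

We first describe one step under $Q_\alpha$. Let $B$ be a Wiener process on $[0,1]$ and $x,v\in\R^d$. Put $\Sigma=\sigma(x)^{-1}S(x,\alpha)\sigma(x)^{-1}$ and $M_t=E+t(\Sigma-E)$, and define
\begin{equation}\label{step}
\begin{gathered}
w_t=M_t\int_0^tM_s^{-1}(dB_s+\sqrt h\,v\,ds),\qquad
dz_t=\sqrt h\,b(x+\sqrt hz_t)dt+\sigma(x+\sqrt hz_t)dw_t,\\
z_0=0,\qquad Z=z_1,\qquad N=\sigma(x)w_1.
\end{gathered}
\end{equation}
For $v=0$, $w$ is centered Gaussian with $\E w_tw_s^\top=sM_t$ for $s\le t$. So it is a Brownian bridge plus $t$ times an independent $N(0,\Sigma)$ vector. Hence $(Z,N)$ has the conditional law of $(Z_i,N_i)$ under $Q_\alpha$, given the past and $X_{i-1}=x$.

\begin{lemma}\label{lem1}
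The following hold for every $k\ge2$, uniformly in $h|x|^2\le1$, $h|v|^2\le1$ and $\alpha\in\Theta$.
\begin{enumerate}
\item[(i)] $\E\exp(c\sup_t|z_t|^2)\le C$ and $\|Z-N-\sqrt h\,b(x)\|_k\le C\sqrt h$.
\item[(ii)] Let $(Z',N')$ correspond to $(x',\alpha',v')$ and the same $B$, and put $e=|x-x'|+|\alpha-\alpha'|+\sqrt h|v-v'|$. Then $\|N-N'\|_k\le Ce$ and $\|(Z-N)-(Z'-N')\|_k\le C\sqrt h\,e$.
\item[(iii)] If $v=0$ and $|\alpha-\alpha_0|\le c$, then $\E[Z^{\otimes2}-N^{\otimes2}]$ is $O(h(1+|x|^2))$, and it equals
\[
h\Gamma(x)+O\big((h|\alpha-\alpha_0|+h^2)(1+|x|)^C\big).
\]
\item[(iv)] Let \eqref{step} be run with $\alpha_0$ and $v=0$. There is $\varepsilon_1>0$ such that, for $\alpha\in\Theta$, $0\le\eta\le1/2$ and $\Delta=\Delta(x,\alpha)$,
\[
\E\big[e^{(2-\eta)q(x,Z,\alpha)-q(x,N,\alpha)};\ \sqrt h\sup_t|z_t|<\varepsilon_1\big]\le1-c\eta\Delta^2+Ch\Delta(1+|x|^2).
\]
\end{enumerate}
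\end{lemma}

\begin{proof}
(i) We have $dw_t=dB_t+\varphi_tdt$, where $\varphi_t=\sqrt h\,v+(\Sigma-E)M_t^{-1}w_t$, and $\sup_t|\varphi_t|$ has Gaussian tails. Since $\sigma$ is bounded and $\sqrt h|b(x+\sqrt hz)|\le C(1+h|z|)$, the first claim follows from Gronwall's lemma. The second follows from
\begin{equation}\label{Y}
Y:=Z-N=\sqrt h\int_0^1b(x+\sqrt hz_t)dt+\int_0^1\{\sigma(x+\sqrt hz_t)-\sigma(x)\}dw_t.
\end{equation}

(ii) By \eqref{step}, $\|\varphi_t-\varphi'_t\|_k+\|N-N'\|_k\le Ce$. It\^o's formula and the Lipschitz property of $b$ and $\sigma$ show that, for a large $C$, the expectation of $\exp\{-C\int_0^t(1+|\varphi_s|)ds\}|z_t-z_t'|^{2k}$ is $O(e^{2k})$. The inverse of the weight has bounded expectation, so $\|z_t-z_t'\|_k\le Ce$ by the Cauchy--Schwarz inequality. Now use \eqref{Y} and
\[
\|\sigma(x+\sqrt hz)-\sigma(x)-\sigma(x'+\sqrt hz')+\sigma(x')\|\le C\sqrt h\,(|z-z'|+|z||x-x'|).
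\]

(iii) Run \eqref{step} with $\alpha_0$ and $v=0$, so that $w=B$. Let $\bar Y$ be \eqref{Y} with both integrals stopped when $\sqrt h|z_t|$ reaches $\varepsilon_1$. By (i), this happens with probability at most $Ce^{-c/h}$. By Taylor's formula, both $Y$ and $\bar Y$ equal
\[
\sqrt h\Big\{b(x)+\int_0^1\big(\partial_x\sigma(x)\,\sigma(x)B_t\big)dB_t\Big\}+O_{L^k}\big(h(1+|x|)\big).
\]
The leading term is unchanged by $B\mapsto-B$, while $N$ changes sign. Therefore
\begin{equation}\label{odd}
(N+Y)^{\otimes2}-N^{\otimes2}=(\text{an odd functional of }B)+O_{L^k}\big(h(1+|x|^2)\big),
\end{equation}
and the same holds for $\bar Y$. The expectation in (iii) is that of the left side of \eqref{odd} multiplied by $e^{q(x,N,\alpha)}$. The variable $e^{q(x,N,\alpha)}-1$ is even and has $L^2$ norm $O(|\alpha-\alpha_0|)$. Thus (iii) follows from \eqref{odd} and \eqref{second}.

(iv) Write $q=q(x,N,\alpha)$ and $D=q(x,N+\bar Y,\alpha)-q$, so that $|D|\le C\Delta|\bar Y|(|N|+|\bar Y|)$. The expectation is at most
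\[
\E e^{(1-\eta)q+(2-\eta)D}\le\E e^{(1-\eta)q}+2\big|\E e^{(1-\eta)q}D\big|+4\E D^2e^{(1-\eta)q+2|D|}.
\]
The eigenvalues of $S$ lie in a compact subset of $(0,\infty)$. Hence $\E e^{q/2}\le1-c\Delta^2$, and by convexity in $\eta$ the first term is at most $1-c\eta\Delta^2$. For the same reason there is $c'>0$ such that $e^{(1-\eta)q+c'|N|^2}$ is bounded in $L^{1+2c'}$. By \eqref{odd}, the second term is at most $Ch\Delta(1+|x|^2)$.

Finally, $2|D|\le c'|N|^2+C|\bar Y|^2$, and $\bar Y$ is a bounded variable plus a martingale with quadratic variation at most $C\varepsilon_1^2$. For small $\varepsilon_1$, H\"older's inequality shows that $e^{(1-\eta)q+2|D|}$ is bounded in $L^{1+c'}$. Since $\|D\|_k\le C\Delta\sqrt h(1+|x|)$ for every $k$, the third term is at most $Ch\Delta^2(1+|x|^2)$.
\end{proof}

Next we show that the tilted processes are recurrent, uniformly in the tilt. Let
\begin{gather*}
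\tau=\min\{i:h|X_i|^2>1\},\qquad V_n=\frac1n\sum_{i=1}^n(1+|X_{i-1}|^2)^2,\\
\mathcal N=\{A(\alpha')\ge c_1n|\alpha'-\alpha_0|^2\text{ for all }\alpha'\in\Theta\}.
\end{gather*}

\begin{lemma}\label{lem2}
There are $c_1,C_1>0$ such that, uniformly in $\alpha\in\Theta$,
\begin{enumerate}
\item[(i)] $Q_\alpha(\max_{i\le n}|X_i|^2>s)\le Cne^{-cs}$ for $s\le1/h$;
\item[(ii)] $Q_\alpha(\tau>n,\ n^{-1}\sum_i(1+|X_{i-1}|^2)>s)\le Ce^{-cTs}$ for $s\ge C_1$;
\item[(iii)] $Q_\alpha(\tau>n,\ V_n>s)\le Cn\exp\{-c\min(s,\sqrt{Ts})\}$ for $s>0$;
\item[(iv)] $Q_\alpha(\mathcal N^c)\le Ce^{-cT}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O$ be a ball with center $x_*$, and put $f(x)=|x|^2-K_2\exp(-K_1|x-x_*|^2)$. For $h|x|^2\le1$ and $v=0$, let $\xi=f(x+\sqrt hZ)-f(x)$. By Lemma \ref{lem1}(i),
\[
\E\xi\le h\mathcal Af(x)+O\big(h^{3/2}(1+|x|)\big),\qquad
\mathcal Af=b^\top\partial_xf+\tfrac12S(\cdot,\alpha)[\partial_x^2f]+C_0|\partial_xf|,
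\]
where $C_0$ does not depend on $f$. The operator $\mathcal A$ is subadditive, and $\mathcal A|x|^2\le-c|x|^2+C$. For $\psi=\exp(-K_1|x-x_*|^2)$ we have
\[
\mathcal A(-\psi)\le\psi\,\big\{CK_1+CK_1(1+|x|)|x-x_*|-cK_1^2|x-x_*|^2\big\},
\]
which is at most $-\psi$ outside $O$ if $K_1$ is large. Taking $K_2$ large, we get $\mathcal Af\le-c(1+|x|^2)+C1_O$. Since $|\xi|\le C\sqrt h(1+|x|)|Z|+Ch|Z|^2$, we also have $\E\xi^2e^{|\xi|}\le Ch(1+|x|^2)$. So, for a small $\kappa>0$,
\begin{equation}\label{lyap}
\E e^{\kappa\xi}\le\exp\{-ch(1+|x|^2)+Ch1_O(x)\}.
\end{equation}
Before time $\tau$, the conditional mean of $e^{\kappa f(X_i)}$ thus increases by at most $Ch$ per step, and optional stopping gives (i). As $f$ is bounded below, \eqref{lyap} also yields
\[
\E_{Q_\alpha}\Big[\exp\Big\{h\sum_{i=1}^n\big(c(1+|X_{i-1}|^2)-C1_O(X_{i-1})\big)\Big\};\ \tau>n\Big]\le C.
\]
This proves (ii). Together with (i) and $1/h\ge T$, it also shows that $O$ is visited at least $cn$ times, outside an event of probability $Ce^{-cT}$.

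For (iii), put $s'=\min(s,\sqrt{Ts})/C_1$. If $V_n>s$, then $1+\max_i|X_i|^2>s'$ or $n^{-1}\sum_i(1+|X_{i-1}|^2)>s/s'$. Apply (i) and (ii).

For (iv), write $S(x,\alpha')-S_0(x)=|\alpha'-\alpha_0|H(x,\alpha',e)$, where $e$ is the unit vector in the direction of $\alpha'-\alpha_0$ and $H=\int_0^1\sum_je_j\partial_{\alpha_j}S(x,\alpha_0+t(\alpha'-\alpha_0))dt$. The closure of the set of these pairs $(\alpha',e)$ is compact. By {\bf A3}, $H(\cdot,\alpha',e)$ does not vanish identically at any of its points. Hence there are finitely many balls such that, for every $\alpha'$, we have $\Delta(\cdot,\alpha')\ge c|\alpha'-\alpha_0|$ on one of them. Apply the bound on the number of visits to each ball.
\end{proof}

From now on we fix $M\ge1$ and let $1/M\le y\le M/(nh^2)$. All estimates are uniform in $y$. Put $\vartheta=\varepsilon_0/4$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-K})$ for every $K$. The next lemma allows us to discard events that are unlikely under the tilted laws, even when their null probability is much larger than $e^{-y/2}$.

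\begin{lemma}\label{lem3}
Uniformly in $\alpha\in\Theta$ and in events $F$,
\[
P\big(\{\ell(\alpha)\ge y/2\}\cap F\big)\le ne^{-y/2}\Big\{Q_\alpha\big(F\cap\{A(\alpha)\le n^\vartheta y\}\big)^{1/2}+O(n^{-\infty})\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that $\tau>n$ and $|X_t-X_{i-1}|<\varepsilon_1$ on every interval $[t_{i-1},t_i]$. By Lemmas \ref{lem1}(i) and \ref{lem2}(i), and since $yh\le M/T\to0$,
\begin{equation}\label{omega0}
P(\Omega_0^c)\le Cne^{-c/h}=e^{-y/2}O(n^{-\infty}).
\end{equation}
Lemma \ref{lem1}(iv), Young's inequality and successive conditioning give, for $0<\eta\le1/2$,
\[
\E\big[\exp\{(2-\eta)\ell(\alpha)-\ell^\circ(\alpha)+c\eta A(\alpha)-Cnh^2V_n/\eta\};\ \Omega_0\big]\le1.
\]
Let $s\ge1$, $A_0\ge0$ and $F'\subset\Omega_0\cap\{\ell(\alpha)\ge y/2,\ V_n\le s,\ A(\alpha)\ge A_0\}$. Take $\eta=\min(1/2,\sqrt s/y)$. By the Cauchy--Schwarz inequality and $nh^2y\le M$,
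\begin{equation}\label{CS}
P(F')^2\le Q_\alpha(F')\,\E[e^{-\ell^\circ(\alpha)};F']\le Q_\alpha(F')\exp\{-y+C\sqrt s+Cnh^2s-cA_0/y\}.
\end{equation}

Fix $K$, and put $s_0=K\log n$ and $s_1=\varepsilon^2/(Th^2)$ with a small constant $\varepsilon$. For $s=s_0$ we have $C\sqrt s+Cnh^2s=o(\log n)$. So \eqref{CS}, with $A_0=0$ and with $A_0=n^\vartheta y$, gives the required bound on $\{V_n\le s_0\}$.

Cover $\{s_0<V_n\le s_1\}$ by $O(\log n)$ sets $\{s/2<V_n\le s\}$ with $2s_0\le s\le2s_1$. For such $s$,
\[
\sqrt s=o\big(\min(s,\sqrt{Ts})\big),\qquad nh^2s=o(s),\qquad nh^2s\le2\varepsilon\sqrt{Ts}.
\]
If $\varepsilon$ is small, \eqref{CS} and Lemma \ref{lem2}(iii) show that these sets contribute at most $Ce^{-y/2}n^{1-cK}$.

Finally $s_1\ge1/h$ and $\sqrt{Ts_1}=\varepsilon/h$, so Lemma \ref{lem2}(iii) at $\alpha_0$ gives $P(\tau>n,V_n>s_1)\le Cne^{-c/h}$. Since $K$ is arbitrary, the lemma follows.
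\end{proof}

We now use the local coordinate $u$ defined by $\alpha=\alpha(u)=\alpha_0+Ju/\sqrt n$, and write $\ell(u)$, $\ell^\circ(u)$, $Q_u$, $\hat u$ and $\tilde u$ accordingly. The null hypothesis becomes $u^{(1)}=0$. Put
\[
\rho=n^\vartheta\sqrt y,\qquad\delta=\rho/\sqrt n,\qquad\delta'=n^{\vartheta/2}\delta,\qquad\varepsilon_n=n^{-\vartheta/2},\qquad m_n=\sqrt n\,hJ^\top m.
\]
By {\bf A4} and the bound on $y$,
\begin{equation}\label{sizes}
T\delta\le Cn^\vartheta,\qquad\sqrt T\delta\le Cn^{-\vartheta},\qquad\sqrt h\le T^{-1/2}\le n^{-2\vartheta},\qquad m_n\to0,\qquad|m_n|\sqrt y\le C.
\end{equation}
An event is called \emph{overwhelming} if its complement has probability $O(n^{-\infty})$, uniformly in the parameters involved. An intersection of polynomially many such events is overwhelming. We write $\xi\prec s$, or $\xi=O_\prec(s)$, if $\{|\xi|\le n^\varepsilon s\}$ is overwhelming for every $\varepsilon>0$. Lemma \ref{lem2}(i) gives $\max_i|X_i|\prec1$. If the conditional $L^k$ norms of adapted variables $\xi_i$ are $\prec s$ for every $k$, then Burkholder's inequality and stopping show that the martingale part of $\sum_{i\le n}\xi_i$ is $\prec\sqrt n\,s$.

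We construct the laws $Q_\gamma$, $|\gamma|\le\rho$, on one probability space. Let $B^{(i)}_t=(W_{t_{i-1}+th}-W_{t_{i-1}})/\sqrt h$. Start from $X_0^\gamma=x_0$. At step $i$, run \eqref{step} with $B^{(i)}$, $x=X^\gamma_{i-1}$, $\alpha=\alpha(\gamma)$ and
\[
v=v_i^\gamma=-(\log n)\,\sigma(X_{i-1})^{-1}(X^\gamma_{i-1}-X_{i-1})\,1\{|X^\gamma_{i-1}-X_{i-1}|\le\delta'\},
\]
and set $X_i^\gamma=X^\gamma_{i-1}+\sqrt hZ$. For $\gamma=0$ this reproduces $X$. Let $W^\gamma$ be the path obtained by rescaling and concatenating the processes $w$, and let $\ell^\gamma$ be $\ell$ computed from $X^\gamma$. By Girsanov's theorem, for every functional $\Phi\ge0$,
\begin{equation}\label{girsanov}
\E_{Q_\gamma}\Phi(W)=\E[\mathcal E_\gamma\Phi(W^\gamma)],\qquad
\mathcal E_\gamma=\exp\Big\{-\sqrt h\sum_i(v_i^\gamma)^\top B_1^{(i)}-\frac h2\sum_i|v_i^\gamma|^2\Big\}.
\end{equation}
By \eqref{sizes}, $h\sum_i|v_i^\gamma|^2\le Cn^{-\vartheta}(\log n)^2$. Hence $\mathcal E_\gamma=1+O_\prec(\varepsilon_n)$, $\E\mathcal E_\gamma^2\le2$ and $\E\mathcal E_\gamma^{-1}\le2$. In particular, a property of $W$ is overwhelming under $Q_\gamma$ if and only if the same property of $W^\gamma$ is overwhelming under $P$.

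\begin{lemma}\label{lem4}
Uniformly in $|\gamma|,|\gamma'|\le\rho$, we have $\max_i|X_i^\gamma-X_i^{\gamma'}|\prec|\gamma-\gamma'|/\sqrt n$. If $f$ is $C^1$ with gradient of polynomial growth, then under $Q_\gamma$
\begin{equation}\label{lln}
\frac1n\sum_{i=1}^nf(X_{i-1})-\mu(f)\prec T^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $e_i=X_i^\gamma-X_i^{\gamma'}$ and $\theta=|\gamma-\gamma'|/\sqrt n$. Let $F_i$ be the event that, for all $j\le i$, $h|X_j|^2\le1/4$ and both $X_j^\gamma$ and $X_j^{\gamma'}$ are within $\delta'$ of $X_j$. In \eqref{step}, $\E N=\sqrt h\,\Pi(x,\alpha)v$, where $\Pi=\sigma(x)\Sigma\int_0^1M_s^{-1}ds$ is Lipschitz and $\Pi(x,\alpha_0)=\sigma(x)$. Note that $(\delta'+\sqrt h)\log n\to0$. Hence, by Lemma \ref{lem1}(ii), conditionally on the past and on $F_i$,
\[
\E[e_{i+1}-e_i]=-h(\log n)e_i+O\big(h(|e_i|+\theta)\big),\qquad\|e_{i+1}-e_i\|_{2k}\le C_k\sqrt h(|e_i|+\theta).
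\]
Taylor's formula then bounds the conditional mean of $|e_{i+1}|^{2k}$ by
\[
(1-2kh\log n)|e_i|^{2k}+C_kh(|e_i|+\theta)^{2k}\le(1-h)|e_i|^{2k}+C_k'h\theta^{2k}.
\]
It follows that $\E[|e_i|^{2k};F_{i-1}]\le C_k'\theta^{2k}$ for all $i$. Taking $\gamma'=0$, for which $\theta\le\delta=n^{-\vartheta/2}\delta'$, shows that $F_n$ is overwhelming. This proves the first claim.

By that claim and $\delta\le T^{-1/2}$, it suffices to prove \eqref{lln} under $P$. Split the indices into residue classes modulo $\lceil1/h\rceil$. Each class is a Markov chain with $O(T)$ terms and time step in $[1,2]$. By \eqref{ergodic} its Poisson equation has a solution of polynomial growth, so by Burkholder's inequality its centered sum has $L^k$ norm $O(\sqrt T)$. Add these bounds.
\end{proof}

Let $\mathcal G=\{u\in n^{-2}\mathbb Z^p:|u|\le\rho\}$ and $\mathbb B=\{|u|\le C_2\rho\}$, where $C_2>1$ is a constant. Let $G$ be the event on which
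\begin{align}
&\ell(u)<0\quad\text{whenever }|u|\ge C_2\rho,\label{G1}\\
&\|\partial_u^2\ell(u)+E\|\le\varepsilon_n\quad\text{for }u\in\mathbb B,\label{G2}\\
&|\ell(u)-\ell^\circ(u)-m_n^\top u|\le\varepsilon_n\quad\text{for }u\in\mathcal G.\label{G3}
\end{align}

\begin{lemma}\label{lem5}
If $C_2$ is large, then uniformly in $|\gamma|,|\gamma'|\le\rho$:
\begin{enumerate}
\item[(i)] $G$ is overwhelming under $Q_\gamma$;
\item[(ii)] under $P$, $\partial_u\ell(0)\prec1$ and
$\displaystyle\sup_{u\in\mathbb B}|\partial_u\ell^\gamma(u)-\partial_u\ell^{\gamma'}(u)-(\gamma-\gamma')|\prec T^{-1/2}|\gamma-\gamma'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We give the estimates for a fixed $\alpha=\alpha(u)$. They extend to all $\alpha$ through a net of polynomial size, because the $\alpha$-derivatives of $q$ up to order three are bounded by $C(1+|z|^2)$.

(i) Work under $Q_\gamma$. By Lemma \ref{lem1}(iii), the conditional mean of $Z_i^{\otimes2}$ is $S_0(X_{i-1})+O(\delta)+O_\prec(h)$. The mean of $q(x,\cdot,\alpha)$ under $N(0,S_0(x))$ is at most $-c\Delta(x,\alpha)^2$. The martingale part of $\ell(u)$ is $\prec|u|$. So, on the overwhelming event $\mathcal N$,
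\[
\ell(u)\le-c|u|^2+C\rho|u|+O_\prec(|u|),
\]
which gives \eqref{G1} for large $C_2$.

The same conditional mean and \eqref{lln} give $n^{-1}\partial_\alpha^2\ell(\alpha_0)=-I+O_\prec(T^{-1/2})$. Since $n^{-1}\partial_\alpha^3\ell\prec1$ and $J^\top IJ=E$, we obtain \eqref{G2}.

For \eqref{G3}, write
\[
\ell(\alpha)-\ell^\circ(\alpha)=-\frac12\sum_{i=1}^n\{S^{-1}(X_{i-1},\alpha)-S_0^{-1}(X_{i-1})\}[Z_i^{\otimes2}-N_i^{\otimes2}].
\]
By Lemma \ref{lem1}(i), the martingale part is $\prec\sqrt T\delta$. By Lemma \ref{lem1}(iii) and \eqref{lln}, the sum of the conditional means is
\[
Tm^\top(\alpha-\alpha_0)+O_\prec(T\delta^2+T\delta h+\sqrt T\delta)=m_n^\top u+O_\prec(n^{-\vartheta}).
\]

(ii) We have $\partial_\alpha q(x,z,\alpha)=-\frac12\partial_\alpha S^{-1}(x,\alpha)[z^{\otimes2}-S(x,\alpha)]$. The first claim follows from this, \eqref{second} and $nh^2\to0$.

Put $\theta=|\gamma-\gamma'|/\sqrt n$, and let $\xi_i$ be the difference of the $i$-th terms of $\partial_\alpha\ell^\gamma(\alpha)$ and $\partial_\alpha\ell^{\gamma'}(\alpha)$. By Lemmas \ref{lem1}(ii) and \ref{lem4}, the conditional $L^k$ norms of $\xi_i$ and of $\sup_\alpha\|\partial_\alpha\xi_i\|$ are $\prec\theta$. Hence the martingale part of $\sum\xi_i$ is $\prec\sqrt n\,\theta$. In \eqref{step} with parameter $\alpha(\gamma)$,
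\[
\E Z^{\otimes2}=S(x,\alpha(\gamma))+(\E N)^{\otimes2}+\E[Z^{\otimes2}-N^{\otimes2}].
\]
By Lemma \ref{lem1}(i) and (ii), the last two terms are $\prec\sqrt h$, and they differ by $O_\prec(\sqrt h\,\theta)$ between the two processes. The $x$-derivative of $\partial_\alpha S^{-1}(x,\alpha)[S(x,\alpha(\gamma'))-S(x,\alpha)]$ is $O(\delta)$. So the conditional mean of $\xi_i$ is
\[
-\frac12\sum_{j=1}^p\partial_\alpha S^{-1}(X_{i-1},\alpha_0)[\partial_{\alpha_j}S(X_{i-1},\alpha_0)]\,(\alpha(\gamma)-\alpha(\gamma'))_j+O_\prec\big((\delta+\sqrt h)\theta\big).
\]
By \eqref{lln}, $\sum\xi_i=\sqrt n\,IJ(\gamma-\gamma')+O_\prec(nT^{-1/2}\theta)$. Multiply by $J^\top/\sqrt n$.
\end{proof}

The last lemma is deterministic. Let $\ell$ be a $C^2$ function on $\mathbb B$ which vanishes at $0$, is negative on the boundary and satisfies \eqref{G2}. It has a unique maximizer $\hat u$ and a unique maximizer $\tilde u$ subject to $u^{(1)}=0$, and both are interior. Put
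\[
\Lambda=2\{\ell(\hat u)-\ell(\tilde u)\},\qquad
\Psi(\ell)=\Big(\sqrt\Lambda\,\frac{\hat u^{(1)}}{|\hat u^{(1)}|},\ \tilde u^{(2)}\Big),
\]
where the first component is $0$ if $\hat u^{(1)}=0$.

\begin{lemma}\label{lem6}
We have $|\Psi(\ell)-\hat u|\le C\varepsilon_n\sqrt\Lambda$. If $\ell'$ is another such function, $s\in\R^p$, and $|\partial_u\ell-\partial_u\ell'-s|\le\varepsilon_n|s|$ on $\mathbb B$, then $|\Psi(\ell)-\Psi(\ell')-s|\le C\varepsilon_n|s|$.
\end{lemma}

\begin{proof}
The second block of $\partial_u\ell(\tilde u)=(E+O(\varepsilon_n))(\hat u-\tilde u)$ vanishes. Hence $\hat u^{(2)}-\tilde u^{(2)}=O(\varepsilon_n|\hat u^{(1)}|)$ and $\Lambda=(1+O(\varepsilon_n))|\hat u^{(1)}|^2$, which gives the first claim.

Put $g=\ell-\ell'$ and consider $\ell'+tg$ for $0\le t\le1$. These functions satisfy the same conditions as $\ell$. By the implicit function theorem,
\[
\frac{d\hat u}{dt}=s+O(\varepsilon_n|s|),\qquad\frac{d\tilde u^{(2)}}{dt}=s^{(2)}+O(\varepsilon_n|s|).
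\]
Since $\hat u$ and $\tilde u$ are critical points,
\[
\frac{d\Lambda}{dt}=2\{g(\hat u)-g(\tilde u)\}=2(s^{(1)})^\top\hat u^{(1)}+O(\varepsilon_n|s||\hat u^{(1)}|).
\]
The derivative of $|\hat u^{(1)}|^2$ has the same form. So, where $\hat u^{(1)}\ne0$, the ratio $\Lambda/|\hat u^{(1)}|^2$ has derivative $O(\varepsilon_n|s|/|\hat u^{(1)}|)$, and $\Psi^{(1)}-\hat u^{(1)}$ has derivative $O(\varepsilon_n|s|)$. This last function is continuous in $t$ and vanishes where $\hat u^{(1)}=0$. It is therefore $C\varepsilon_n|s|$-Lipschitz, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
It suffices to treat $1/M\le y\le M/(nh^2)$ for every $M$, because smaller $y$ then follow by monotonicity. Since $\bar F(y)\ge cn^{-1/2}e^{-y/2}$, terms of size $e^{-y/2}O(n^{-\infty})$ may be ignored.

\emph{Step 1: localization.} Let $G'=G\cap\{|\hat u|\le\rho/2\}$. We claim that
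\begin{equation}\label{local}
P(\{\Lambda_n>y\}\setminus G')=e^{-y/2}O(n^{-\infty}).
\end{equation}
By \eqref{omega0} we may work on $\Omega_0$, where $\ell$ is $Cn^2$-Lipschitz in $\alpha$. Take a net of $\Theta$ with mesh $n^{-3}$ and polynomial size. If $\Lambda_n>y$, then $\ell(\hat\alpha_n)>y/2$, so the net point $\alpha(u)$ nearest to $\hat\alpha_n$ satisfies $\ell(u)\ge y/2-C/n$. We apply Lemma \ref{lem3} to each net point. If $|u|\ge\rho/3$, then $\{A(\alpha(u))\le n^\vartheta y\}\subset\mathcal N^c$, and we use Lemma \ref{lem2}(iv). If $|u|<\rho/3$, then $|\hat u|\le\rho/2$, so we may take $F=G^c$ and use Lemma \ref{lem5}(i). This proves \eqref{local}.

\emph{Step 2: the mixture.} Put $L=n^{-2p}\sum_{\gamma\in\mathcal G}e^{\ell^\circ(\gamma)}$. Then
\begin{equation}\label{mixture}
P(\{\Lambda_n>y\}\cap G')=n^{-2p}\sum_{\gamma\in\mathcal G}\E_{Q_\gamma}\big[L^{-1};\ \{\Lambda_n>y\}\cap G'\big].
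\end{equation}
On $G'$, we have $\ell(u)=\ell(\hat u)-\frac12(1+O(\varepsilon_n))|u-\hat u|^2$ on $\mathbb B$. Since $\rho\to\infty$ and $m_n\to0$, \eqref{G3} gives
\[
L=(1+o(1))(2\pi)^{p/2}\exp\{\ell(\hat u)-m_n^\top\hat u\}.
\]
Let $\zeta=\Psi(\ell)$. Then $\Lambda_n=|\zeta^{(1)}|^2$ exactly, and
\[
2\ell(\hat u)=\Lambda_n+2\ell(\tilde u)=|\zeta^{(1)}|^2+(1+O(\varepsilon_n))|\zeta^{(2)}|^2.
\]
By Lemma \ref{lem6}, $L^{-1}$ lies between $(1-o(1))\phi_-(\zeta)$ and $(1+o(1))\phi_+(\zeta)$ on $G'$, where
\[
\phi_\pm(\zeta)=(2\pi)^{-p/2}\exp\Big\{-\tfrac12|\zeta|^2+m_n^\top\zeta\pm C\varepsilon_n\big(|\zeta^{(2)}|^2+|m_n||\zeta^{(1)}|\big)\Big\}.
\]
By \eqref{sizes}, $\phi_+\le Ce^{-y/2}$ on $\{|\zeta^{(1)}|^2>y\}$. Thus, after rewriting \eqref{mixture} by \eqref{girsanov}, we may restrict the expectation to any overwhelming event.

\emph{Step 3: change of variables.} Let $\zeta_\gamma=\Psi(\ell^\gamma)$. By Lemmas \ref{lem5} and \ref{lem6}, there is an overwhelming event on which, for all $\gamma,\gamma'\in\mathcal G$,
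\[
W^\gamma\in G,\qquad\mathcal E_\gamma=1+o(1),\qquad|\zeta_0|=o(\rho),\qquad
|\zeta_\gamma-\zeta_{\gamma'}-(\gamma-\gamma')|\le C\varepsilon_n|\gamma-\gamma'|.
\]
Fix an outcome in this event, and extend $\gamma\mapsto\zeta_\gamma-\gamma$ to a $C\varepsilon_n$-Lipschitz map on $\R^p$. Then $\gamma\mapsto\zeta_\gamma$ is a bijection of $\R^p$ that multiplies volumes by $1+o(1)$. The images of the grid cubes attached to the points of $\mathcal G$ are disjoint, have volume $(1+o(1))n^{-2p}$ and diameter $O(n^{-2})$, and cover $\{|\zeta|\le\rho/4\}$. On each image, $\log\phi_\pm$ and $|\zeta^{(1)}|^2$ vary by $o(1)$. Also, $|\zeta_\gamma|\le\rho/3$ implies $W^\gamma\in G'$. Hence, up to factors $1+o(1)$, the right side of \eqref{mixture} lies between
\[
\int_{|\zeta^{(1)}|^2>y+o(1),\ |\zeta|\le\rho/4}\phi_-(\zeta)\,d\zeta
\qquad\text{and}\qquad
\int_{|\zeta^{(1)}|^2>y-o(1)}\phi_+(\zeta)\,d\zeta.
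\]
These bounds do not depend on the outcome.

For a standard normal $\zeta$ conditioned on $|\zeta^{(1)}|^2>y$, the direction of $\zeta^{(1)}$ is uniform, and $|\zeta^{(1)}|-\sqrt y$ and $|\zeta^{(2)}|$ have Gaussian tails uniformly in $y$. Moreover $\bar F(y+o(1))\sim\bar F(y)$. By \eqref{sizes}, both integrals therefore equal $(1+o(1))\,\omega_r(|m_n^{(1)}|\sqrt y)\bar F(y)$. Since $m_n^{(1)}=\sqrt n\,h\lambda$, this proves \eqref{main}.

For $r=1$, $\zeta^{(1)}$ has the sign of $\hat\alpha_{n,1}$, and restricting \eqref{mixture} to one sign gives Remark \ref{rem1}. Finally, suppose that $\lambda\ne0$ and $y_nnh^2\ge s>0$ along a subsequence. Then the ratio in \eqref{cramer} at $y=s/(nh^2)$ tends to $\omega_r(|\lambda|\sqrt s)>1$, so \eqref{cramer} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $g$ be a bounded matrix valued function and $\varepsilon>0$. Up to time $\tau$, the variables $g(X_{i-1})[Z_i^{\otimes2}-S_0(X_{i-1})]$ have exponential conditional tails and conditional means $O(h(1+|X_{i-1}|^2))$, by Lemma \ref{lem1}(i) and (iii). Bernstein's inequality and Lemma \ref{lem2}(i) and (ii) show that their sum is at most $\varepsilon n$ in absolute value, outside an event of probability $Ce^{-cT}$.

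Apply this to $g=E$, to the second $\alpha$-derivatives of $S^{-1}$ at $\alpha_0$, and to $S^{-1}(\cdot,\alpha)-S_0^{-1}$ for $\alpha$ in a fixed finite net. Intersect with $\mathcal N$. Outside an event of probability $Ce^{-cT}$ we obtain
\[
\sup_\alpha\big(\|\partial_\alpha^2U_n\|+\|\partial_\alpha^3U_n\|\big)\le Cn,\qquad I_n(\alpha_0)\ge(c-C\varepsilon)E,\qquad
\ell(\alpha)\le-cn|\alpha-\alpha_0|^2+C\varepsilon n,
\]
where the constants in this display do not depend on $\varepsilon$. The second bound uses the inequality defining $\mathcal N$ in the limit $\alpha'\to\alpha_0$. For small $\varepsilon$, the first two bounds give $cE\le I_n(\alpha)\le CE$ on a fixed ball around $\alpha_0$, and the third puts $\hat\alpha_n$ and $\tilde\alpha_n$ in the interior of this ball.

Put $e=\hat\alpha_n-\tilde\alpha_n$. All three statistics now lie between $cn|e|^2$ and $Cn|e|^2$. Taylor's formula at $\hat\alpha_n$ gives
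\[
\Lambda_n=W_n+O(n|e|^3),\qquad\partial_\alpha U_n(\tilde\alpha_n)=nI_n(\hat\alpha_n)e+O(n|e|^2),\qquad R_n=W_n+O(n|e|^3).
\]
So if one of the statistics is at most $y_n$, then they differ by at most $s_n=C\sqrt{y_n^3/n}\to0$. For $y\le y_n$ it follows that
\[
P(\Lambda_n>y+s_n)-Ce^{-cT}\le P(W_n>y)\le P(\Lambda_n>y-s_n)+Ce^{-cT},
\]
and likewise for $R_n$. If $c_0$ is small, then $e^{-cT}=o(\bar F(y_n))$, and Theorem \ref{thm1} gives the first claim. The second follows because $y_n^3/n\le c_0^2y_nnh^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) Consider Model 2 under $H_0$. Put $s=\log(n^{-1}\sum Z_i^2)$, and let $F$ be the event
\[
0<X_1\le3\sqrt h,\qquad7\le Z_2^2\le21,\qquad-2<X_i<0\ \ (2\le i\le n),\qquad1\le\sqrt n\,s\le2.
\]
We first show that $P(F)\ge e^{-CT}$. Let $P^*$ be the law under which $\mathbf Z=(Z_1,\dots,Z_n)$ is standard normal. A Brownian motion started at $x\in(-1,0)$ stays in this interval up to time $T$ with probability at least $\sin(\pi|x|)e^{-\pi^2T/2}$. Hence the event
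\[
F_0=\{1\le Z_1\le2,\ -4\le Z_2\le-3,\ -1<X_i<0\ (2\le i\le n),\ 0.9\le|\mathbf Z|/\sqrt n\le1.1\}
\]
satisfies $P^*(F_0)\ge c\sqrt h\,e^{-\pi^2T/2}-Ce^{-cn}\ge e^{-CT}$. The event $F$ occurs if $\mathbf Z$ has the direction of some point of $F_0$ and $1\le\sqrt n\,s\le2$. The direction and the length of $\mathbf Z$ are independent, and the condition on $s$ has probability bounded away from zero. Thus $P^*(F)\ge e^{-CT}$.

Under $P$, the data are a Gaussian autoregression with coefficient $\kappa=e^{-h}$ and innovation variance $v=(1-\kappa^2)/2\le h$. We have $\kappa/v=1/\sinh h\le1/h$ and
\[
(X_i-\kappa X_{i-1})^2=\kappa hZ_i^2+(1-\kappa)(X_i^2-\kappa X_{i-1}^2).
\]
Summing over $i$ shows that $dP/dP^*\ge e^{-CT}$ when $\max_i|X_i|\le2$. So $P(F)\ge e^{-CT}$.

On $F$, the only non-zero value of $g(X_{i-1})$ is $g_*=g(X_1)$, and $0<g_*=O(n^{-\infty})$. With $f=f(\alpha)$,
\[
U_n(\alpha)=-\frac n2(f+e^{s-f})-\frac12\big\{Z_2^2e^{-f}(e^{-\alpha g_*}-1)+\alpha g_*\big\}.
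\]
The second term and its derivatives are $O(g_*)$, and the first is maximal at $f=s$. Hence $f(\hat\alpha_n)=s+O(n^{-\infty})$. For a fixed value of $f$ near $0$, the second term is strictly increasing in $\alpha$, because $Z_2^2\ge7$. So $\hat\alpha_n$ is the largest solution of $f(\alpha)=f(\hat\alpha_n)$, that is, $\hat\alpha_n=1+(1+o(1))\sqrt s$. It follows that $I_n(\hat\alpha_n)\sim f'(\hat\alpha_n)^2/2\sim2s$. Also $\tilde\alpha_n=0$ and $\partial_\alpha U_n(0)\sim ns/2$. Therefore
\[
W_n\sim2ns,\qquad R_n\sim ns/8,\qquad\Lambda_n\sim ns^2/2
\]
uniformly on $F$, which proves (i).

(ii) Consider Model 3 under $H_0$, and let $t\in[2\log n,2\log n+1]$ be an observation time. Let $Q$ be the law on $[0,t]$ of the system in which the drift $-X^{(1)}$ of the first coordinate is replaced by $X^{(1)}$. Under $Q$, $e^{-t'}X^{(1)}_{t'}$ is a martingale. Since $s(x)^2\le\mathrm e+x^2$,
\[
\E_QX_t^{(2)}=\sinh t,\qquad\E_Q\sup_{t'\le t}|X^{(1)}_{t'}|^2+\E_Q|X_t^{(2)}|^2\le Ce^{3t}.
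\]
By the Paley--Zygmund and Markov inequalities, the event
\[
F=\Big\{X_t^{(2)}\ge n^2/5,\ \sup_{t'\le t}|X^{(1)}_{t'}|<n^{10}\Big\}
\]
has $Q(F)\ge cn^{-2}$. Until $|X^{(1)}|$ reaches $n^{10}$, the square of the Girsanov integrand $2X^{(1)}/s(X^{(1)})$ is at most $C\log n$. The stopped density thus has second moment at most $e^{C(\log n)^2}$ under $P$. By the Cauchy--Schwarz inequality, $P(F)\ge Q(F)^2e^{-C(\log n)^2}$.

On $F$, we have $v:=n^{-1}\sum_i(Z_i^{(2)})^2\ge|X_t^{(2)}|^2/(n^2h)\ge n^2/25$. Hence
\[
\Lambda_n\ge2\{U_n(2)-U_n(1)\}=n(3v/4-\log4)>n.\qedhere
\]
\end{proof}

\end{document}
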